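# Criterion Collapse Without Monotonicity: Flooding at Every Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-monotonic learning criteria, which pull the loss toward a threshold $\theta$, have been proposed as a way to avoid "collapse" into error probability minimizers. They come in an inner form (Flooding) and an outer form (SoftAD), but mini-batch Flooding optimizes a criterion lying between the two forms. We ask where such criteria can escape to, and how far. First, in binary classification, every criterion that strictly penalizes dispersion selects either the best classifier or the worst one, up to ties. The same holds with more classes when all labels have positive probability. Second, for Flooding with the cross-entropy loss, $\theta<\log 2$ and batch size $B$, we give upper and lower bounds on the worst-case excess error at every optimization tolerance. Away from the critical parameter values they match up to logarithmic factors. For exact minimizers, this error is zero when $B\theta<\log 2$, of order $\sqrt{\theta/B}$ for every larger finite $B$, and exactly $\theta/\log2$ when $B=\infty$.

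## 1 Introduction

A learning criterion turns a random loss into a number to be minimized. Replacing the expected value by another criterion need not change the classifier that is learned. Hu et al. (2018) and Zhai et al. (2021) observed this for distributionally robust optimization and for conditional value-at-risk (CVaR). Holland (2024) named the phenomenon *criterion collapse*. For binary margin losses and unrestricted models, he showed that a large class of monotonic criteria always lead to error probability minimizers.

The same work offers two non-monotonic criteria that can avoid collapse. The *inner* criterion penalizes the distance of the mean loss from a threshold $\theta$, and is associated with Flooding (Ishida et al., 2020). The *outer* criterion penalizes the distance of each individual loss from $\theta$. It underlies iFlood (Xie et al., 2022) and SoftAD (Holland and Nakatani, 2023).

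Flooding is normally implemented by comparing $\theta$ with the average loss over a mini-batch. The resulting criterion has the outer form when the batch size is one, and the inner form only when it is infinite. Does the ability to avoid collapse survive in between? If so, how far from the most accurate classifier can one get? The classical theory of surrogate losses (Zhang, 2004; Bartlett et al., 2006) does not answer these questions, since the objective is not the expectation of a per-example loss.

In §2 we show that aversion to dispersion already forces collapse, with no need for monotonicity. The only alternative is collapse into error probability *maximizers*, which occurs when the mean loss is above chance level. Flooding has a kink, which lets it create ties between labels, and so it needs a quantitative analysis. We illustrate this with a batch of two (§3.1), and then give our main result, covering all batch sizes (§3.2). Past a critical size, larger batches make the worst-case collapse *tighter*, even though the infinite-batch criterion does not collapse. Our results concern population objectives over all measurable predictors; we do not analyze restricted models or optimization dynamics. Proofs are in §B.

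## 2 Collapse Without Monotonicity

### 2.1 Preliminaries

**Basic notation.** Let $(X,Y)$ be a random example with $Y\in\{1,\dots,K\}$, $K\ge2$, and write $\eta_y(x):=\mathbf P\{Y=y\mid X=x\}$. A classifier $h$ has error probability $\mathcal E(h):=\mathbf P\{h(X)\ne Y\}$, whose minimum is $\mathcal E^*$. A *predictor* is a measurable map $p$ from inputs to probability vectors. It *induces* $h$ if $h(x)\in\arg\max_y p_y(x)$ for all $x$. We write $\mathbf E[Z;A]$ for $\mathbf E[Z\mathbf 1_A]$.

**Losses.** We take $L(p):=\phi(p_Y(X))$, where $\phi:[0,1]\to[0,\infty]$ is continuous, strictly decreasing, and finite on $(0,1]$. Only predictors with integrable loss are considered. The cross-entropy loss is $\phi(u)=-\log u$. Strictly decreasing binary margin losses are covered by writing the score as $\log(p_1/p_2)$. The uniform predictor has constant loss $\phi(1/K)$, which we call the *chance level*.

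**Batch criteria.** Let $\widetilde\rho:\mathbb R\to[0,\infty)$ be convex and vanish only at $0$. With $L_1,\dots,L_B$ independent copies of $L$, define
$$
\mathrm C_B(L;\theta):=\mathbf E\,\widetilde\rho\Big(\frac1B\sum_{b=1}^B L_b-\theta\Big),\qquad \mathrm C_\infty(L;\theta):=\widetilde\rho(\mathbf EL-\theta).
$$
The outer and inner criteria of Holland (2024) are $\mathrm C_1$ and $\mathrm C_\infty$. SoftAD uses $\mathrm C_1$ with $\widetilde\rho(z)=\sqrt{1+z^2}-1$. Flooding with independently sampled batches is the stochastic sub-gradient method for $\mathrm C_B$ with $\widetilde\rho(z)=|z|$.

**Dispersion aversion.** Write $L'\le_{\rm cx}L$ if $\mathbf Ef(L')\le \mathbf Ef(L)$ for all convex $f$. A criterion $\mathrm C$ is *dispersion-averse* if this implies $\mathrm C(L')\le \mathrm C(L)$. It is *strictly* so if the inequality is strict whenever the two laws differ and $\mathrm C(L)<\infty$.

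The relation $L'\le_{\rm cx}L$ is equivalent to the existence of a coupling with $\mathbf E[L\mid L']=L'$ (Shaked and Shanthikumar, 2007, §3.A). Jensen's inequality then shows that every $\mathrm C_B$ is dispersion-averse, and strictly so when $B<\infty$ and $\widetilde\rho$ is strictly convex. Other strict examples are the variance, mean-variance criteria, the variantile, and the positively tilted risk.

### 2.2 Where can a criterion escape to?

Call $p$ *aligned* if, almost surely, $\eta_i>\eta_j$ implies $p_i\ge p_j$. Call it *reversed* if $\eta_i>\eta_j$ implies $p_i\le p_j$. An aligned predictor induces a minimizer of $\mathcal E$, and a reversed one induces a maximizer. A dispersion-averse criterion never gains by using any other kind.

**Theorem 1 (Best or worst).** *Let $p$ be a predictor with mean loss $m$.*

*(a) If $m\le\phi(1/K)$, there is an aligned predictor $p'$ with $L(p')\le_{\rm cx}L(p)$.*

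*(b) If $m\ge\phi(1/K)$, there is a reversed predictor $p'$ with $L(p')\le_{\rm cx}L(p)$.*

*Suppose further that $p$ minimizes a strictly dispersion-averse criterion, with finite value. In case (b), $p$ induces a maximizer of $\mathcal E$. In case (a), $p$ induces a minimizer of $\mathcal E$, provided that $m\le\phi(1/2)$ or that all $\eta_y(X)$ are positive almost surely.*

When $K=2$, the last proviso always holds.

**Remark 2 (Special case: batch criteria).** Let $\widetilde\rho$ be strictly convex and $B<\infty$. Comparing a minimizer of $\mathrm C_B$ with the uniform predictor gives $\widetilde\rho(m-\theta)\le\widetilde\rho(\phi(1/K)-\theta)$. Thus thresholds below chance level lead to case (a), and thresholds above it lead to case (b). The proof that collapse can be avoided (Holland, 2024, Prop. 13) assumes noiseless binary labels and takes $\theta$ above chance level. For the outer criterion it exhibits a classifier that is always wrong. Theorem 1 shows that for strictly convex $\widetilde\rho$ in the binary setting, this is the only way out apart from ties, under any distribution.

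Theorem 1 leaves open how ties are resolved. For SoftAD with a small threshold, harmful ties do not occur.

**Proposition 3 (Collapse of SoftAD).** *Take the cross-entropy loss and $0<\theta<\log2$. If $p$ is within $r$ of the infimum of the SoftAD criterion, then every $h$ induced by $p$ satisfies*
$$
\mathcal E(h)-\mathcal E^*\le \frac{4\sqrt r}{\log 2-\theta}.
$$

**Remark 4 (The threshold $\log 2$).** Suppose $\theta\ge\log 2$ and $Y=1$ always. The predictor $(e^{-\theta},1-e^{-\theta},0,\dots,0)$ has constant cross-entropy loss $\theta$. It minimizes every $\mathrm C_B$ and induces a classifier with error $1$. Distribution-free guarantees therefore require $\theta<\log2$, whatever the number of classes. Taking $\log2<\theta<\log K$ also shows that the proviso in Theorem 1 is needed.

## 3 Relationship with Batch Size

From now on the loss is cross-entropy, $0<\theta<\log2$, and $\Delta:=\log2-\theta$. Write the Flooding criterion as
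$$
F_B(L):=\mathbf E\Big|\frac1B\sum_{b=1}^B L_b-\theta\Big|,\qquad F_\infty(L):=|\mathbf EL-\theta|,
$$
and let $F_B(p):=F_B(L(p))$ and $F_B^*:=\inf_pF_B(p)$.

### 3.1 A batch of two

Let $B=2$ and $\theta\ge\frac12\log2$. There are two inputs. The input $x_0$ has probability $1/3$ and always has label $1$. The input $x_1$ has label $1$ with probability $7/12$ and label $2$ otherwise. Let $p^\circ$ have loss $2\theta-\log2$ at $x_0$, and split its mass equally between labels $1$ and $2$ at $x_1$. A batch containing both inputs then has average loss exactly $\theta$, and $F_2(p^\circ)=5\Delta/9$.

This predictor is optimal. To see this, let $Z=-1$ if both inputs in the batch are $x_0$, and $Z=1$ if both are $x_1$. On a mixed batch, let $Z=1/7$ or $Z=1$ according as the label at $x_1$ is $1$ or $2$. Since $|Z|\le1$, every predictor satisfies
$$
F_2(p)\ge\mathbf E\Big[Z\Big(\frac{L_1+L_2}2-\theta\Big)\Big]=\frac5{18}\big(-\log p_1(x_1)-\log p_2(x_1)-2\theta\big)\ge\frac{5\Delta}9 .
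$$

So an exact minimizer ignores the advantage of label $1$ at $x_1$, and induces a classifier with excess error $1/9$. No tie-breaking convention removes the problem, since the wrong label can be made strictly preferred at arbitrarily small cost.

### 3.2 How far can Flooding escape?

Define the worst-case excess error at tolerance $r$ by
$$
\Psi_B(r):=\sup\big\{\mathcal E(h)-\mathcal E^*:\ F_B(p)-F_B^*\le r,\ p\text{ induces }h\big\},
$$
where the supremum also runs over all data distributions with $K$ classes.

**Theorem 5 (Flooding at every batch size).** *Let $0\le r\le1$ and $\Lambda:=2\log(2K/\theta)/\Delta$. There are absolute constants $c,C>0$ such that the following hold.*

*(i) If $B\theta<\log2$, then*
$$
\sqrt r\le\Psi_B(r)\le2\sqrt{\frac{r}{\log2-B\theta}}.
$$

*(ii) If $\log2\le B\theta<\infty$, then $c\sqrt\Delta\,\psi_B(r)\le\Psi_B(r)\le C\Lambda^C\psi_B(r)$, where*
$$
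\psi_B(r):=\sqrt r+\min\Big\{\theta,\ \sqrt{\theta/B}+(B\theta^3)^{1/4}\sqrt r\Big\}.
$$
*Moreover, $\Psi_B(0)\ge\frac1{120}\sqrt{\theta/B}$.*

*(iii) If $B=\infty$, then*
$$
\max\Big\{\sqrt r,\frac{\theta}{\log2}\Big\}\le\Psi_\infty(r)\le\max\Big\{\sqrt{2r},\frac{\theta+r}{\log2}\Big\}.
$$

In particular, Flooding collapses into error probability minimizers on all distributions **if and only if $B\theta<\log2$**. At the critical batch size, the worst-case excess error of a minimizer jumps from zero to order $\theta$. It then decays like $B^{-1/2}$. All the lower bounds are attained with at most two inputs and two labels.

**Remark 6 (Discontinuity at $B=\infty$).** We have $F_B(p)\to F_\infty(p)$ for every $p$, and yet
$$
\lim_{B\to\infty}\Psi_B(0)=0<\frac{\theta}{\log 2}=\Psi_\infty(0).
$$
The inner criterion is indifferent among predictors with mean loss $\theta$, whereas a finite batch penalizes their dispersion. Part (ii) says how precisely one must optimize to feel this penalty. For fixed $\theta$ and $K$, as $B\to\infty$ we have $\Psi_B(r_B)\to0$ if and only if $r_B\sqrt B\to0$.

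**Remark 7 (Idea of the upper bound).** We smooth the absolute value and minimize the smoothed criterion. The derivative at the optimum gives a lower bound on $F_B(p)$ by a weighted cross-entropy. The weights may be small, so the main step is to show that the cost of smoothing is smaller still, by a factor of order $1/B$. The weights can vanish at inputs whose label is nearly certain. A small linear perturbation of the objective handles those inputs.

## 4 Concluding Remarks

Under an unrestricted model, giving up monotonicity does little to free a criterion from error probability. With a threshold below $\log2$, SoftAD collapses exactly, and mini-batch Flooding collapses up to an error that vanishes as the batch grows. The freedom enjoyed by the inner criterion comes from its indifference to dispersion, and mini-batching removes that indifference. Two questions remain. We do not know the correct dependence on $K$ and $\Delta$ in Theorem 5(ii), and we have not treated batches sampled without replacement.

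## A Additional Notes

**Closest earlier work.** Holland (2024, Props. 10 and 13) proves collapse for strictly monotonic optimized certainty equivalents, and avoidance for $\mathrm C_1$ and $\mathrm C_\infty$, both for binary margin losses. Ishida et al. (2020, §3.3) note that the mini-batch objective is an upper bound on the full-batch one. Holland and Nakatani (2023) note that single-example Flooding gradients correspond to $F_1$, and prove stationarity guarantees. For $B=1$ the objective is an expected loss, so Proposition 3 and that case of Theorem 5(i) are calibration bounds of the classical kind (Bartlett et al., 2006; Ávila Pires and Szepesvári, 2016). We know of no earlier excess error bound for $1<B<\infty$.

**Sources of techniques.** Improving a distribution by sorting outcomes is standard in portfolio theory (Dybvig, 1988). The refusal of a small favorable bet at a kink, seen in §3.1, is first-order risk aversion in the sense of Segal and Spivak (1990). Step 4 of §B.4 adapts the concentration argument of Stein's method (Chen and Shao, 2001).

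**Relation to practice.** The Flooding experiments of Holland (2024) use $B=200$, with average selected thresholds between $0.01$ and $0.05$. These values fall under case (ii). Our constants are not optimized, and the upper bound is not numerically informative at that scale.

## B Proofs

### B.1 Proof of Theorem 1

We use two standard facts. First, when the means are equal, $L'\le_{\rm cx}L$ is equivalent to $\mathbf E(L'-z)_+\le\mathbf E(L-z)_+$ for all $z$. It is also equivalent to $\mathbf E(z-L')_+\le\mathbf E(z-L)_+$ for all $z$ (Shaked and Shanthikumar, 2007, §3.A).

Second, let $f$ be non-increasing. Over permutations of a vector $q$, the sum $\sum_y\eta_yf(q_y)$ is minimized by the aligned arrangement and maximized by the reversed one. If $\eta_i>\eta_j$ and $f(q_i)\ne f(q_j)$, swapping $q_i$ and $q_j$ changes a finite sum strictly.

**Part (a).** For later use, we prove the existence of $p'$ assuming only $\sum_yp_y\le1$. Let $\bar p$ be the aligned rearrangement of $p$. For $1/K<t\le1$, set
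$$
p^t_y:=(1-s)\min\{\bar p_y,t\}+st,
$$
where $s=s(x,t)\in[0,1)$ makes the coordinates sum to one. Let $p^{1/K}$ be uniform. Then $p^t$ is aligned, is continuous in $t$, and satisfies
$$
\phi(t)\le L(p^t)\le\max\{L(\bar p),\phi(t)\}.
$$
By dominated convergence its mean loss is continuous in $t$. This mean is at least $m$ at $t=1/K$ and at most $m$ at $t=1$. Choose $t$ at which it equals $m$, and put $p':=p^t$ and $a:=\phi(t)\le m$. For $z\ge a$,
$$
\mathbf E(L(p')-z)_+\le\mathbf E(L(\bar p)-z)_+\le\mathbf E(L(p)-z)_+. \tag{1}
$$
For $z<a$, we have $\mathbf E(L(p')-z)_+=m-z\le\mathbf E(L(p)-z)_+$. Hence $L(p')\le_{\rm cx}L(p)$.

Now let $p$ minimize a strictly dispersion-averse criterion. Then $L(p)$ and $L(p')$ have the same law, so $L(p)\ge a$ almost surely and (1) holds with equality. Suppose that $\arg\max p$ and $\arg\max\eta$ are disjoint with positive probability. At such an input take $i\in\arg\max\eta$ and $j\in\arg\max p$, so that $\eta_i>\eta_j$ and $p_i<p_j$.

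If $m\le\phi(1/2)$, then $p_i<1/2\le t$. If all labels have positive probability, then $L(p)\ge a$ gives $p_i<p_j\le t$. Either way, $(\phi(p_i)-a)_+>(\phi(p_j)-a)_+$. The second inequality in (1) is then strict at $z=a$, a contradiction.

**Part (b).** If $p$ is reversed, there is nothing to prove. Otherwise its reversed rearrangement $\bar p$ has $m<\mathbf EL(\bar p)\le\infty$. For $0<t<1/K$, set $p_y^t:=(1-s)\max\{\bar p_y,t\}+st$, with $s\in[0,1)$ again chosen to normalize. Let $p^{1/K}$ be uniform. These predictors are reversed, and
$$
\min\{L(\bar p),\phi(t)\}\le L(p^t)\le\phi(t).
$$
The mean loss is continuous on $(0,1/K]$. It exceeds $m$ for small $t$ by monotone convergence, and is at most $m$ at $t=1/K$. Choose $t$ at which it equals $m$, and put $p':=p^t$ and $a:=\phi(t)$. For $z\le a$,
$$
\mathbf E(z-L(p'))_+\le\mathbf E(z-L(\bar p))_+\le\mathbf E(z-L(p))_+. \tag{2}
$$
For $z>a$, the left side equals $z-m$, which is at most the right side. Hence $L(p')\le_{\rm cx}L(p)$.

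For a minimizer of a strict criterion, (2) holds with equality. If $\arg\max p$ and $\arg\min\eta$ are disjoint, take $i$ in the former and $j$ in the latter. Then $\eta_i>\eta_j$ and $p_i>p_j$, and so $p_i>1/K\ge t$. If this happened with positive probability, (2) would be strict at $z=a$. ∎

### B.2 Proofs of Proposition 3 and Theorem 5(i), (iii)

The following notation is used through §B.4. Fix a predictor $p$ within $r$ of optimal, a classifier $h$ that it induces, and an error minimizer $h^*$. At each input write
$$
i:=h^*(x),\qquad j:=h(x),\qquad d:=\eta_i-\eta_j\ge0 .
$$
Put $L:=L(p)$, $u:=\mathcal E(h)$, and $\varepsilon:=u-\mathcal E^*=\mathbf Ed$. A misclassified example has $p_Y\le1/2$, and $d>0$ forces $\eta_j\le1/2$. Also $d\le\|\eta-p\|_1$, since $p_j\ge p_i$. With Pinsker's inequality, these facts give
$$
u\le\mathbf P\{L\ge\log2\},\qquad \mathbf P\{d>0\}\le2u,\qquad d^2\le2\,\mathrm{KL}(\eta\|p). \tag{3}
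$$

**A transfer.** Where $d>0$, move mass $tp_i$ from label $j$ to label $i$, with $0\le t\le1/2$. The loss of label $i$ starts at $v:=-\log p_i\ge\log2$ and falls by $\alpha:=\log(1+t)\in[t-t^2,t]$. The loss of label $j$ starts at no more than $v$ and rises by at most $\alpha':=-\log(1-t)\le t+t^2$. Thus
$$
\eta_i\alpha-\eta_j\alpha'\ge td-t^2. \tag{4}
$$

**Proposition 3.** Let $G(w):=\widetilde\rho(w-\theta)$ and $t:=\Delta d/6$. The derivative $G'$ is increasing, vanishes at $\theta$, and is concave on $[\theta,\infty)$. Therefore
$$
G'(v-\alpha)\ge(1-\alpha/\Delta)G'(v),\qquad G'(v+\alpha')\le(1+\alpha'/\Delta)G'(v).
$$
By (4) and $\alpha,\alpha'\le 3t/2$, the transfer lowers the conditional objective by at least
$$
\eta_i\alpha G'(v-\alpha)-\eta_j\alpha'G'(v+\alpha')\ge G'(v)\big(td-3t^2/\Delta\big)=G'(v)\,\Delta d^2/12.
$$
Since $G'(v)\ge\Delta/\sqrt{1+\Delta^2}\ge3\Delta/4$, we obtain $r\ge\Delta^2\varepsilon^2/16$. ∎

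**Upper bound in (i).** Let $D:=\log2-B\theta$ and $t:=D\varepsilon/2$. Let $W$ and $W'$ be the values of $\sum_b(L_b-\theta)$ before and after the transfer. If no loss in the batch falls, then $W'\ge W$. If one falls, it remains at least $\log2-t\ge B\theta$, so $W,W'\ge0$. In both cases $|W'|-|W|\le W'-W$. Taking expectations and using (4) gives $r\ge t\varepsilon-t^2\ge D\varepsilon^2/4$.

**The lower bound $\sqrt r$, for every $B$.** Take a single input with $\eta=(\frac{1+s}2,\frac{1-s}2,0,\dots)$. Its entropy satisfies
$$
H(\eta)\ge\log2-s^2. \tag{5}
$$
The predictor $(\frac12,\frac12,0,\dots)$ has objective $\Delta$, while $F_B^*\ge H(\eta)-\theta\ge\Delta-s^2$. It induces a classifier with excess error $s$. Take $s=\sqrt r$.

**Part (iii).** If $\mathbf EL(\eta)\ge\theta$, the excess objective equals $\mathbf E\,\mathrm{KL}(\eta\|p)$, and (3) gives $\varepsilon\le\sqrt{2r}$. Otherwise some mixture of $\eta$ and the uniform predictor has mean loss $\theta$. Then $F_\infty^*=0$, and $u\log2\le\mathbf EL\le\theta+r$.

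For the remaining lower bound, let $Y=1$ always. Predict $(\frac12,\frac12,0,\dots)$ on an input of probability $\theta/\log2$, and $(1,0,\dots)$ elsewhere. The mean loss is $\theta$, and an induced classifier has error $\theta/\log 2$. ∎

### B.3 A lower bound on batch fluctuations

In the rest of the appendix, $\log 2\le B\theta<\infty$, and we write $F:=F_B$ and $F^*:=F_B^*$.

For independent uniform signs $\omega_b$, Khintchine's inequality states that $\|a\|_2\le\sqrt2\,\mathbf E|\sum_b\omega_ba_b|$ (Szarek, 1976). Let $\xi$ have independent integrable coordinates, and let $\xi'$ be an independent copy. Jensen's inequality and symmetrization give
$$
\mathbf E\|\xi-\mathbf E\xi\|_2\le\mathbf E\|\xi-\xi'\|_2\le2\sqrt2\,\mathbf E\Big|\sum_b\xi_b\Big|. \tag{6}
$$

**Lemma 8.** *For any integrable $V\ge0$ and any event $A$,*
$$
\mathbf E[|V-\theta|;A]\le4\sqrt{1+B\,\mathbf P(A)}\;F(V),\qquad \mathbf P\{V\ge\log2\}\le\frac{10\sqrt{B\theta}}{\Delta}F(V).
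$$

*Proof.* Take independent copies $(V_b,A_b)$ and set $\xi_b:=V_b-\theta$. Since $|\mathbf E\xi_b|\le F(V)$, (6) gives $\mathbf E\|\xi\|_2\le4BF(V)$. By Cauchy–Schwarz,
$$
\|\xi\|_2\ge\sum_b|\xi_b|\mathbf 1_{A_b}\Big(1+\sum_{b'\ne b}\mathbf 1_{A_{b'}}\Big)^{-1/2}.
$$
Independence and Jensen's inequality give the first claim.

Let $\delta:=\mathbf P\{V\ge\log2\}$. If $\delta\le4\theta$, the first claim gives $\Delta\delta\le4\sqrt{1+4B\theta}\,F(V)\le10\sqrt{B\theta}\,F(V)$. Otherwise $F(V)\ge\delta\log2-\theta\ge\delta/3$, which also suffices. ∎

### B.4 Upper bound in Theorem 5(ii)

Put $R:=2\log(2K/\theta)>3$, so that $\Lambda=R/\Delta$. We write $a\lesssim b$ for $a\le C\Lambda^Cb$ with an absolute constant $C$. The main work is the following bound.

**Proposition 9.** *With $\nu:=\sqrt{B(\theta+u)}$,*
$$
\varepsilon\lesssim\nu\,(r+1/B)+\sqrt{u\,(\nu r+1/B)}.
$$

*Proof.* **Step 0: reduction to finitely many inputs.** Let $p^N_y$ be proportional to $\lfloor Np_y\rfloor+1$. Then $p^N$ induces $h$, converges to $p$, and satisfies $p^N\ge pN/(N+K)$. By dominated convergence $\mathbf E|L(p^N)-L|\to0$, so $F(p^N)\to F(p)$.

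Replace $X$ by the finitely-valued variable $(p^N(X),h(X),h^*(X))$. This preserves $u$, $\mathcal E^*$ and $F(p^N)$, and cannot decrease $F^*$. Since we can let $N\to\infty$ at the end, we may assume there are finitely many inputs, each of positive probability.

**Step 1: a smoothed problem.** Set
$$
\beta:=\frac1{200\Lambda},\qquad\tau:=\frac1{960\Lambda^2\nu}.
$$
Call an input *flagged* if $d>0$ and $\eta_i>1-\beta$. Let $A$ be the event that $X$ is flagged and $Y=h^*(X)$. Since $h$ errs on $A$, we have $\mathbf P(A)\le u$.

Let $S(z):=|z|+Re^{-|z|/R}$. Its derivative and second derivative are
$$
\sigma(z):=\operatorname{sign}(z)(1-e^{-|z|/R}),\qquad\sigma'(z)=e^{-|z|/R}/R .
$$
Introduce a variable $v_y(x)$ for each pair with $\eta_y(x)>0$, and put $q_y:=e^{-v_y}$. For the other pairs put $v_y=\infty$ and $q_y=0$. Let $V:=v_Y(X)$ and $W:=\sum_{b=1}^B(V_b-\theta)$. Consider the problem
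$$
\text{minimize}\quad \frac1B\mathbf ES(W)-\tau\,\mathbf E[V;A]\quad\text{subject to}\quad\sum_yq_y(x)\le1\ \text{ for all }x.
$$
This is a smooth, strictly feasible convex program in $v$. Feasible points have $v\ge0$, and the objective is at least $(1-\tau)\mathbf EV-\theta$, so a minimizer exists. Fix one, and define
$$
g(w):=\mathbf E\,\sigma\Big(w-\theta+\sum_{b=2}^B(V_b-\theta)\Big).
$$
The optimality conditions give multipliers $\lambda(x)\ge0$ such that, whenever $\eta_y(x)>0$,
$$
\eta_y\big(g(v_y)-\tau\mathbf 1_A(x,y)\big)=\lambda q_y. \tag{7}
$$
They also give $\sum_yq_y=1$ wherever $\lambda>0$.

The function $g$ is strictly increasing, with $|g|\le 1$ and $g'(w)\le e^{|w-w'|/R}g'(w')$ for all $w,w'$. By (7), $g(V)\ge0$. This implies $g(\theta)\ge0$: either $V\le\theta$ with positive probability and we use monotonicity, or every $V_b-\theta$ is positive.

Put $\mu:=\theta+\Delta/2$ and $\kappa:=g(\mu)>0$. We claim that
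$$
g(R)\le6\Lambda\kappa,\qquad\qquad g'(w)\le\frac3\Delta\,g(w)\quad\text{for }w\ge\mu. \tag{8}
$$
On $[\theta,R]$, the derivative $g'$ varies by a factor of at most $e$. Hence $g(R)-g(\theta)\le2e\Lambda(\kappa-g(\theta))$, which gives the first inequality. The second follows from $g(w)\ge g(w)-g(w-\Delta/2)\ge\frac\Delta2e^{-\Delta/(2R)}g'(w)$.

**Step 2: a lower bound on the excess objective.** Define the cost of smoothing by
$$
\gamma:=\frac1B\mathbf E\big[|W|e^{-|W|/R}\big]\le\frac RB.
$$
By exchangeability,
$$
\mathbf E[g(V)(V-\theta)]=\frac1B\mathbf E[\sigma(W)W]=F(V)-\gamma. \tag{9}
$$
Evaluate $L$ and $V$ on the same batch. Since $|\sigma|\le1$,
$$
F(p)\ge\frac1B\mathbf E\Big[\sigma(W)\sum_b(L_b-\theta)\Big]=F(V)-\gamma+\mathbf E[g(V)(L-V)].
$$
We also have $F^*\le F(V)$. If $\mathbf EV\le\log K$, this follows from the version of Theorem 1(a) proved in §B.1, applied to $q$. Otherwise $F(V)\ge\log K-\theta$, which is the value of the uniform predictor. Substituting (7), we obtain
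$$
\mathbf E\big[\lambda\,\mathrm{KL}(q\|p)\big]+\tau\,\mathbf E[L-V;A]\le r+\gamma. \tag{10}
$$
The first integrand is non-negative, because $q$ is a probability vector wherever $\lambda>0$.

**Step 3: bounding $F(V)$.** Let $\delta:=\mathbf P\{V\ge\log2\}$. By (7) and (9),
$$
F(V)-\gamma=\mathbf E[\lambda(H(q)-\theta)]+\tau\,\mathbf E[V-\theta;A].
$$
By Lemma 8, the last term is at most $4\tau\sqrt{1+Bu}\,F(V)\le F(V)/2$.

Consider an input with $\lambda>0$, and let $y_0$ maximize $q_y$. Since $-q_{y_0}\log q_{y_0}\le1-q_{y_0}$, we have $H(q)\le\sum_{y\ne y_0}q_y(1+v_y)$. The terms with $v_y>R$ sum to at most $K(1+R)e^{-R}\le2Ke^{-R/2}=\theta$. Every $y\ne y_0$ has $v_y\ge\log2$. So (7) gives
$$
\lambda(H(q)-\theta)\le2R\sum_{y\ne y_0,\ v_y\le R}\lambda q_y\le2R\,g(R)\sum_{y:\,v_y\ge\log2}\eta_y .
$$
Averaging over inputs, we conclude that
$$
F(V)\le4R\,g(R)\,\delta+2\gamma. \tag{11}
$$

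**Step 4: bounding $\gamma$.** Let $f$ be the odd function with $f'(z)=e^{-|z|/(2R)}$. Then $|f|\le2R$ and $|z|e^{-|z|/R}\le Rf'(z)$. Let $\xi$ be a copy of $V-\theta$ independent of the batch. The variable $\xi(f(W+\xi)-f(W))$ is non-negative, and is at least $\Delta^2f'(W)/2$ when $\xi\ge\Delta$. Using exchangeability of the $B+1$ summands,
$$
\frac{\delta\Delta^2}2\mathbf Ef'(W)\le\mathbf E\big[\xi(f(W+\xi)-f(W))\big]=\frac1B\mathbf E[Wf(W+\xi)]-\mathbf E\xi\;\mathbf Ef(W)\le4RF(V).
$$
Therefore
$$
\delta\gamma\le8\Lambda^2F(V)/B. \tag{12}
$$

Suppose that $\delta<32\Lambda^2/B$. Then (11) gives $F^*\le F(V)\lesssim1/B$. By (3) and Lemma 8, $\varepsilon\le u\lesssim\nu F(p)\lesssim\nu(r+1/B)$, and we are done.

So assume $\delta\ge32\Lambda^2/B$. Then (12) gives $\gamma\le F(V)/4$, and (11) and (8) give $F(V)\le48R\Lambda\kappa\delta$. Insert this bound into (12), and also into the inequality $\delta\le10\nu F(V)/\Delta$ from Lemma 8. The results are
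$$
\gamma\lesssim\frac\kappa B,\qquad\qquad\kappa\ge\frac1{480\Lambda^2\nu}=2\tau. \tag{13}
$$

**Step 5: flagged inputs.** We claim that $v_i\le\mu$ at every flagged input. Suppose not. Then (7) and (13) give $\lambda\ge\eta_i(\kappa-\tau)\ge\kappa/4$, so $q$ is a probability vector. The labels other than $i$ have $q$-mass at least $1-e^{-\mu}\ge1-2^{-1/2}$. Those with $v_y>R$ have mass at most $Ke^{-R}=\theta^2/(4K)<0.07$. Hence the labels $y\ne i$ with $v_y\le R$ have mass at least $1/5$. Summing (7) over them gives
$$
\kappa/20\le\lambda/5\le\beta g(R)\le6\beta\Lambda\kappa=0.03\,\kappa,
$$
a contradiction.

It follows that $L-V\ge\log2-\mu=\Delta/2$ on $A$. In particular both terms on the left of (10) are non-negative. Since $d\le\eta_i$,
$$
\mathbf E[d;\text{flagged}]\le\mathbf P(A)\le\frac{2(r+\gamma)}{\tau\Delta}\lesssim\nu(r+1/B). \tag{14}
$$

**Step 6: the other inputs.** Consider an unflagged input with $d>0$. Here (7) reads $\eta_yg(v_y)=\lambda q_y$. At most one label has $v_y<\log2$, and its probability is at most $1-\beta$. Summing over $y$ therefore gives $\lambda\ge\beta\kappa>0$. On the support of $\eta$ we then have $\eta_y=\lambda e^{-v_y}/g(v_y)$, which is strictly decreasing in $v_y$. Hence $v_i<v_j$, and so $v_j\ge\log2$.

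We claim that
$$
\lambda q_i\ge\frac{\beta\kappa\eta_i}2,\qquad\qquad v_j-v_i\ge z:=\frac{\Delta d}{4\eta_i}.
$$
If $v_i<\mu$, then $q_i\ge1/2$ and $v_j-v_i\ge\Delta/2$, so both hold. If $v_i\ge\mu$, then $\lambda q_i=\eta_ig(v_i)\ge\kappa\eta_i$. In that case the second inequality is trivial when $\eta_j=0$, and otherwise (8) gives
$$
\frac d{\eta_i}\le\log\frac{\eta_i}{\eta_j}=v_j-v_i+\log\frac{g(v_j)}{g(v_i)}\le\frac4\Delta(v_j-v_i).
$$
This proves the claim.

Now use $\mathrm{KL}(q\|p)\ge\sum_y(\sqrt{q_y}-\sqrt{p_y})^2$, together with $p_j\ge p_i$ and $z\le1$:
$$
\lambda\,\mathrm{KL}(q\|p)\ge\frac\lambda2(\sqrt{q_i}-\sqrt{q_j})^2\ge\frac{\lambda q_i}2(1-e^{-z/2})^2\ge\frac{\lambda q_iz^2}{32}\ge\frac{\beta\kappa\Delta^2d^2}{1024}.
$$
By (10) and (13), $\mathbf E[d^2;\text{unflagged}]\lesssim(r+\gamma)/\kappa\lesssim\nu r+1/B$. Cauchy–Schwarz and (3) then give $\mathbf E[d;\text{unflagged}]\lesssim\sqrt{u(\nu r+1/B)}$. Adding (14) completes the proof. ∎

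We now deduce that $\varepsilon\lesssim\psi_B(r)$, separating two cases.

**Case $\mathcal E^*\ge2\theta$.** Let $W$ be the batch sum of $L(\eta)-\theta$. Since $\mathbf Ee^{-L(\eta)}=\mathbf E\sum_y\eta_y^2\le1-\mathcal E^*$, we have $\mathbf Ee^{-W}\le e^{-B\mathcal E^*/2}$. The inequality $|W|\le W+e^{-W}$ then gives
$$
F^*\le\mathbf EL(\eta)-\theta+e^{-B\mathcal E^*/2}/B.
$$
As $F(p)\ge\mathbf EL-\theta$, it follows that $\mathbf E\,\mathrm{KL}(\eta\|p)\le r+e^{-B\mathcal E^*/2}/B$. By (3) and Cauchy–Schwarz,
$$
\varepsilon^2\le4(\mathcal E^*+\varepsilon)\Big(r+\frac{e^{-B\mathcal E^*/2}}B\Big)\le4r+\frac4{B^2}+\frac{4\varepsilon}B.
$$
Hence $\varepsilon\le2\sqrt r+6/B$. This suffices, because $1/B\le\min\{\theta,\sqrt{\theta/B}\}/\log2$.

**Case $\mathcal E^*<2\theta$.** Consider the predictor that puts mass $e^{-\theta}$ on $h^*(x)$ and spreads the rest evenly. Its loss is $\theta$ when $Y=h^*(X)$, and lies in $[\theta,\theta+R/2]$ otherwise. Hence $F^*\le R\theta$, and
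$$
u\log2\le\mathbf EL\le\theta+R\theta+r.
$$
If $r\ge\theta$, this gives $\varepsilon\lesssim r\le\sqrt r$. If $r<\theta$, it gives $\varepsilon\le u\lesssim\theta$ and $\nu\lesssim\sqrt{B\theta}$. Proposition 9 then yields
$$
\varepsilon\lesssim\min\Big\{\theta,\ \sqrt{B\theta}\,r+\sqrt{\theta/B}+(B\theta^3)^{1/4}\sqrt r\Big\}.
$$
The term $\sqrt{B\theta}\,r$ can be absorbed, because $\min\{\theta,\sqrt{B\theta}\,r\}\le(B\theta^3)^{1/4}\sqrt r$. ∎

### B.5 Lower bound in Theorem 5(ii)

**The distribution.** Let $k:=\lfloor B\theta/\log2\rfloor$, so that $1\le k\le B-1$ and $k\ge B\theta/(2\log2)$. Put
$$
a:=\frac{B\theta-k\log2}{B-k}\in[0,\theta).
$$
There are two inputs $x_0$ and $x_1$, with $\mathbf P\{X=x_1\}=\pi$ for a number $\pi$ chosen below. At $x_0$ the label is $1$. At $x_1$ it is $1$ with probability $(1+s)/2$ and $2$ otherwise. Define
$$
p^\circ(x_0):=(e^{-a},1-e^{-a},0,\dots),\qquad p^\circ(x_1):=(\tfrac12,\tfrac12,0,\dots).
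$$
This predictor induces a classifier with excess error $\pi s$. If $N$ counts the occurrences of $x_1$ in the batch, then $\sum_b(L_b(p^\circ)-\theta)=(\log2-a)(N-k)$.

Let $N'\sim\mathrm{Binomial}(B-1,\pi)$ and $w_l:=\mathbf P\{N'=l\}$. Choose $\pi\in(0,1)$ such that
$$
\mathbf P\{N'>k\}+w_k/2=\mathbf P\{N'<k\}. \tag{15}
$$
This is possible because the left side is smaller at $\pi=0$ and larger at $\pi=1$. By (15), $k$ is a median of $N'$, so Markov's inequality gives
$$
\pi\ge\frac k{2B}\ge\frac\theta3. \tag{16}
$$
We also have $w_k\le3w_{k-1}$. Indeed, $w_{l-1}/w_l$ increases with $l$, so otherwise $\mathbf P\{N'<k\}<w_k\sum_{l\ge1}3^{-l}=w_k/2$, contradicting (15).

**The certificate.** Set $Z:=\operatorname{sign}(N-k)$ when $N\ne k$, and $Z:=\frac12-\zeta$ when $N=k$. Here $\zeta$ is a symmetric function of the $k$ labels observed at $x_1$, with mean zero and $|\zeta|\le1/2$. Let $g(x,y)$ be the conditional mean of $Z$ given that the first example is $(x,y)$. By (15), $g(x_0,1)=0$ and
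$$
\bar g:=\mathbf E[g(X,Y)\mid X=x_1]=\tfrac12w_k+\tfrac32w_{k-1}\in(0,3w_{k-1}].
$$
Since $|Z|\le1$, every predictor satisfies
$$
F(p)\ge\mathbf E[g(X,Y)(L(p)-\theta)]. \tag{17}
$$
Equality holds at $p^\circ$, so $F(p^\circ)=\pi\bar g\Delta$.

**Exact minimizers.** Take $s:=1/(48\sqrt k)$. Encode the labels $1$ and $2$ at $x_1$ as $\omega=1$ and $\omega=-1$. Let $T:=\sum_{l=1}^k(\omega_l-s)$. By (6) and $\|\cdot\|_2\ge\|\cdot\|_1/\sqrt k$,
$$
\mathbf E|T|\ge\frac{\sqrt k\,(1-s^2)}{2\sqrt2}\ge\frac{\sqrt k}4.
$$
For $0\le t\le1/2$, take $\zeta:=t(\mathbf 1\{T>0\}-\mathbf P\{T>0\})$. Then $\mathbf E[\zeta\omega_1]=t\,\mathbf E|T|/(2k)$. As $t$ varies, this takes every value between $0$ and $1/(16\sqrt k)=3s$. Since $\bar g\le3w_{k-1}$, we can choose $t$ so that
$$
\mathbf E[\omega\,g(X,Y)\mid X=x_1]=s\bar g-w_{k-1}\mathbf E[\zeta\omega_1]=0.
$$
Then $\eta_1g(x_1,1)=\eta_2g(x_1,2)=\bar g/2$, and (17) becomes
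$$
F(p)\ge\pi\bar g\Big(-\tfrac12\log\big(p_1(x_1)p_2(x_1)\big)-\theta\Big)\ge\pi\bar g\Delta=F(p^\circ).
$$
So $p^\circ$ is a minimizer. By (16),
$$
\Psi_B(0)\ge\pi s\ge\frac{\sqrt k}{96B}\ge\frac1{120}\sqrt{\theta/B}. \tag{18}
$$

**Approximate minimizers.** Now take $\zeta=0$ and any $s\in[0,1]$. By (17) and (5), $F^*\ge\pi\bar g(\Delta-s^2)$. Thus $F(p^\circ)-F^*\le F(p^\circ)s^2/\Delta$. Because $k$ is a median, $\mathbf E|N'-k|\le\sqrt{B\pi}$, and so
$$
F(p^\circ)\le\frac{\mathbf E|N'-k|+\pi}B\le2\sqrt{\pi/B}.
$$
The choice $s:=\min\{1,(\Delta r/2)^{1/2}(B/\pi)^{1/4}\}$ therefore puts $p^\circ$ within $r$ of optimal. By (16), for an absolute constant $c'>0$,
$$
\Psi_B(r)\ge\pi s\ge c'\sqrt\Delta\,\min\big\{\theta,(B\theta^3)^{1/4}\sqrt r\big\}. \tag{19}
$$
Finally, $\Psi_B$ is non-decreasing, and $\Psi_B(r)\ge\sqrt r$ by §B.2. Averaging this bound with (18) and (19) gives $\Psi_B(r)\ge c\sqrt\Delta\,\psi_B(r)$. ∎
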